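\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\title{Locating Extrema of Univariate Functions with Two Directional Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ferr\`a, Casacuberta and Pujol showed that every non-degenerate extremum of a smooth function of one variable can be approximated by means of lines read from directional persistence diagrams. We deduce their theorem from the fact that two lines supporting an arc of a graph from the same side must cross over that arc. The proof involves no derivatives, applies to strict extrema of continuous functions, and uses two directions instead of five. We also give a rule that selects the correct lines from the diagrams.

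For piecewise linear functions, two suitable directions locate the extrema exactly, with no general position hypothesis. The three-direction theorem of the same authors requires two provisos; we prove it with them and show that neither can be omitted.
\end{abstract}

\noindent
{\small\emph{Keywords:} Persistent homology transform, critical line, supporting line.\\
\emph{MSC classes:} 55N31, 62R40.}

\section*{Introduction}

Each unit vector $v\in\mathbb{R}^d$ filters a shape in $\mathbb{R}^d$ by the height function $x\mapsto x\cdot v$. The family of persistence diagrams obtained as $v$ varies is the \emph{persistent homology transform} of the shape. It determines a finite geometric simplicial complex, by \cite{TMB} for $d\le 3$ and by \cite{CMT,GLM} in general. Finitely many directions are often enough: for instance, the vertices of a plane graph can be found from three augmented diagrams \cite{Belton}.

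The article \cite{FCP} treats the graph of a function $f\colon[a,b]\to\mathbb{R}$. Each birth or death in a directional diagram marks a line in the plane, called a \emph{critical line}, and the aim is to recover the local extrema of $f$ from these lines. Two theorems are stated there. If $f$ is piecewise linear, the extrema are found as triple intersections of critical lines \cite[Theorem~2.3]{FCP}. If $f$ is smooth, each interior extremum with $f''\ne0$ can be approximated to any precision by means of critical lines \cite[Theorem~2.5]{FCP}.

Most of the work lies in the second theorem. A Taylor estimate first encloses the extremum in the base of a small triangle of critical lines. An approximation is then formed from five lines, and its convergence is referred to a result of Horwitz on limits of tangent lines \cite{Horwitz}. We know of no later proof.

We replace all three steps by one comparison of two supporting lines (Proposition~\ref{crossing}). The outcome is Theorem~\ref{main}, which contains the smooth theorem and assumes only continuity. Its proof depends on nothing but Proposition~\ref{crossing} and the first half of Proposition~\ref{bars}. The rest of the article treats the piecewise linear case, recovers the convergence of the five-line formula, and shows how to choose the lines without knowing~$f$.

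The piecewise linear theorem of \cite{FCP} is false as printed, so it cannot be proved in that form. Section~\ref{pl} contains two counterexamples, a corrected statement, and a simpler reconstruction from two directions.

The inequality in Proposition~\ref{crossing} is classical. It underlies the differentiation of support functions and Legendre transforms \cite{Rockafellar}, as well as envelope theorems \cite{MS}. Locating a vertex from the variation of its height with the direction goes back to \cite{TMB}. The device of tilting a line so little that it meets only one of several horizontal lines comes from \cite[Lemma~5]{Belton}. Proposition~\ref{bars} is an elementary relative of the description of persistence pairs by windows in \cite{BCES}.

\section{Critical lines and supporting lines}

Let $f\colon[a,b]\to\mathbb{R}$ be continuous. Following \cite{FCP}, its \emph{critical points} are its local extrema and its two boundary points, regarded as points of the graph. Except in Theorem~\ref{main} and the two propositions below, we suppose as in \cite{FCP} that they are finite in number. Then $f$ is strictly monotone between consecutive critical points, so each of them is a strict local extremum. Let $\mathcal C$ be the set of critical points other than boundary maxima, and let $\gamma$ be the least difference between two distinct $y$-coordinates in $\mathcal C$. A minimum over the empty set is taken to be~$\infty$.

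We label a direction $e^{i\theta}$, $0<\theta<\pi$, by the slope $m=-\cot\theta$ of the lines orthogonal to it. The height of $(x,f(x))$ in this direction equals $f_m(x)\sin\theta$, where
\[
f_m(x)=f(x)-mx.
\]
After division by $\sin\theta$, the directional persistence diagram is therefore the zero-dimensional diagram of the sublevel sets $\{f_m\le t\}$, and we always use this scale. A connected component is born at the minimum value of $f_m$ on it. When components merge, the oldest survives (the leftmost, in case of a tie) and the others die. The diagram lists the resulting \emph{bars} $[\beta,\delta)$, where $\beta<\delta\le\infty$.

If $t$ is a finite end of a bar of $f_m$, we say that the line $y=mx+t$ is \emph{critical} and that it \emph{comes from} that bar. These are the lines used in \cite{FCP}; a birth and a death at the same height do not cancel. We identify lines with affine functions, and $J$ always denotes a compact subinterval of $[a,b]$ of length $|J|>0$.

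\begin{definition}
A line $\ell$ \emph{supports $f$ over $J$ from below} if $\min_J(f-\ell)=0$, and \emph{from above} if $\max_J(f-\ell)=0$. The zeros of $f-\ell$ in $J$ are its \emph{contact points}. Its \emph{clearance} is the least value of $|f-\ell|$ at an end of $J$, where, for support from below, ends equal to $a$ or $b$ are disregarded.
\end{definition}

By compactness, over any $J$ there is exactly one supporting line of each slope from each side.

\begin{prop}
\label{bars}
Let $w\ge0$. A line that supports $f$ over some interval with clearance greater than $w$ comes from a bar of length greater than $w$, and conversely.
\end{prop}

\begin{proof}
Write $\ell(x)=mx+t$, so that $f-\ell=f_m-t$. Suppose that $\ell$ supports $f$ over $J$ with clearance $c>w$. If it does so from below, choose $t'$ with $w<t'-t<c$. The component of $\{f_m\le t'\}$ containing a contact point cannot leave $J$, so the minimum of $f_m$ on it is $t$. Thus a bar born at $t$ is alive at $t'$. If the support is from above, then $J\subseteq\{f_m\le t\}$, whereas a contact point separates the ends of $J$ in $\{f_m<t\}$. Thus two components born before $t-w$ merge at $t$, and at least one of them dies.

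Conversely, if a bar born at $t$ is alive at some $t'>t+w$, let $J$ be its component in $\{f_m\le t'\}$. Then $\min_Jf_m=t$, and $f_m=t'$ at each end of $J$ other than $a$ and $b$. If a bar born before $t-w$ dies at $t$, its component merges with one that is at least as old. Choose in each of them a point where $f_m<t-w$, and let $J$ be the interval between these points. They are joined at height $t$ and no earlier, so $\max_Jf_m=t$.
\end{proof}

When the clearance is positive, every contact point is a local minimum or an interior local maximum of $f_m$. In the other direction, a strict extremum of either kind is the only contact point of a supporting line over a small neighbourhood. Taking $w=0$, we obtain the familiar description:
\begin{itemize}
\item[$(*)$] If $f_m$ has finitely many local extrema, then the critical lines of slope $m$ are those passing through a point $(x,f(x))$ such that $x$ is a local minimum or an interior local maximum of $f_m$.
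\end{itemize}
In particular, the horizontal critical lines are those passing through points of~$\mathcal C$.

\begin{prop}
\label{crossing}
Let $\ell$ and $\ell'$ be lines of slopes $m\ne m'$ that support $f$ over $J$ from the same side, with contact points $p$ and $p'$. Then they cross over the closed interval between $p$ and $p'$. If $\ell$ has clearance $c$, then $\ell'$ has clearance at least $c-|m-m'|\,|J|$.
\end{prop}

\begin{proof}
For support from below,
\[
\ell'(p)\le f(p)=\ell(p)\qquad\text{and}\qquad \ell(p')\le f(p')=\ell'(p'),
\]
and for support from above both inequalities are reversed. Hence $\ell-\ell'$ vanishes between $p$ and $p'$, and therefore $|\ell-\ell'|\le|m-m'|\,|J|$ throughout~$J$.
\end{proof}

\section{Reconstruction of critical points}

\subsection{The piecewise linear case}
\label{pl}

In this subsection $f$ is piecewise linear with finitely many edges, and $\mu>0$ is the least absolute value of their slopes.

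\begin{thm}
\label{two}
If $0<|m|<\mu$ and $|m|(b-a)<\gamma$, then $\mathcal C$ is the set of points over $[a,b]$ where a critical line of slope $m$ meets a horizontal critical line.
\end{thm}

\begin{proof}
The functions $f$ and $f_m$ rise and fall on the same edges, so by $(*)$ the critical lines of slope $m$ are those through points of $\mathcal C$. Each of them varies by less than $\gamma$ over $[a,b]$, and hence meets only one horizontal critical line there, namely at its own point of~$\mathcal C$.
\end{proof}

The number $\gamma$ can be read from the vertical diagram, and several critical points are allowed to share a height.

\medskip
\noindent
\textbf{Three prescribed directions.}
In our notation, a slope $m$ is \emph{admissible} in the sense of \cite{FCP} if $f_m$ has a strict local extremum at the $x$-coordinate of every critical point of $f$. Given admissible slopes $m_2<m_1<m_0\le0$, let $\mathcal P$ be the set of points lying on a critical line of each of the three slopes. The assertion of \cite[Theorem~2.3]{FCP} is that $\mathcal P=\mathcal C$ whenever none of these lines contains two points of $\mathcal P$. This can fail in two ways.

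First, let $f(x)=-x$ on $[0,1]$, with the admissible slopes $0,-2,-3$. The critical lines are $y=-1$, $y=-2x$ and $y=-3x$. Thus $\mathcal P$ is empty, while $\mathcal C=\{(1,-1)\}$.

Second, let $f$ have vertices $(-1,9)$, $(0,0)$, $(1,-1)$, $(2,-10)$, with the admissible slopes $-2,-3,-4$. By $(*)$, the critical lines pass through the last three vertices, and their intercepts form the sets $\{0,1,-6\}$, $\{0,2,-4\}$ and $\{0,3,-2\}$. Three lines of these slopes are concurrent precisely when the middle intercept is the mean of the other two. Hence $\mathcal P$ consists of those three vertices, no two of which share a critical line. Yet $f$ is decreasing, so $\mathcal C=\{(2,-10)\}$.

The first example violates only condition (i) below, and the second only~(ii).

\begin{thm}
\label{three}
Let $m_2<m_1<m_0\le0$ be admissible slopes such that no critical line of slope $m_0$ contains two points of $\mathcal P$. Suppose that
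\begin{itemize}
\item[\rm(i)] if $b$ is a local minimum of $f$, then the last edge has slope less than $m_2$;
\item[\rm(ii)] every critical line of slope $m_0$ contains a point of $\mathcal C$.
\end{itemize}
Then $\mathcal P=\mathcal C$.
\end{thm}

\begin{proof}
Interior extrema of $f$ are extrema of each $f_{m_i}$ by admissibility. A minimum at $a$ remains a minimum because $m_i\le0$, and so does a minimum at $b$ by (i). Hence $\mathcal C\subseteq\mathcal P$ by $(*)$. By (ii), each point of $\mathcal P$ shares a critical line of slope $m_0$ with a point of $\mathcal C\subseteq\mathcal P$, so it equals that point.
\end{proof}

These two inclusions are the argument of \cite{FCP}, where (i) and (ii) are taken for granted; compare also \cite[Lemma~4]{Belton}. Condition (ii) is automatic when $m_0=0$. Both conditions hold if every descending edge has slope less than $m_2$. This is so when $|m_2|<\mu$, which is the range where \cite{FCP} establishes admissibility. It also follows from admissibility when $f$ has at least two edges and all its vertices are critical points.

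\subsection{The smooth case}

An interior critical point of a smooth function at which $f''\ne0$ is a strict local extremum. Therefore \cite[Theorem~2.5]{FCP} is a special case of the next statement.

\begin{thm}
\label{main}
Let $f\colon[a,b]\to\mathbb{R}$ be continuous, and let $(x_0,y_0)$ be a strict local minimum or an interior strict local maximum. Then the line $y=y_0$ is critical. Moreover, given $\varepsilon>0$, for every sufficiently small $m\ne0$ some critical line of slope $m$ meets $y=y_0$ within distance $\varepsilon$ of $(x_0,y_0)$.
\end{thm}

\begin{proof}
Choose a neighbourhood $J$ of $x_0$ in $[a,b]$, with $|J|\le\varepsilon$, over which $y=y_0$ supports $f$ with $x_0$ as its only contact point. Its clearance $c$ is positive. Let $0<|m|<c/|J|$. By Proposition~\ref{crossing}, the line of slope $m$ that supports $f$ over $J$ from the same side crosses $y=y_0$ over $J$ and has clearance at least $c-|m|\,|J|>0$. Both lines are critical by Proposition~\ref{bars}.
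\end{proof}

The second derivative serves only to give a rate. Suppose that $|f''|\ge\kappa>0$ on $J=[x_0-r,\,x_0+r]$ and that $0<|m|<\kappa r$. Then $f'(p)=m$ for some $p$ with $|p-x_0|\le|m|/\kappa<r$. By strict convexity or concavity, the tangent at $p$ supports $f$ over $J$ with positive clearance. It is thus critical, and by Proposition~\ref{crossing} it locates $x_0$ with error at most $|m|/\kappa$.

\medskip
\noindent
\textbf{Convergence of the five-line formula.}
Although Theorem~\ref{main} does not need the approximation used in \cite[(2.1)]{FCP}, it also explains why that approximation converges. Let $f$ be differentiable at an interior strict local minimum $x_0$ (maxima are symmetric), and take $J$ and $c$ as in the proof. For $0<m<c/|J|$, the supporting lines of slopes $-m$ and $m$ are critical and cut $y=y_0$ at
\[
u_-=\min_{x\in J}\Big(x+\frac{f(x)-y_0}{m}\Big),\qquad
u_+=\max_{x\in J}\Big(x-\frac{f(x)-y_0}{m}\Big).
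\]
Both numbers lie in $J$, and $u_-<x_0<u_+$ because $f'(x_0)=0$. The three lines bound a triangle $T_m$. As $m$ decreases, its base can only shrink and its sides become flatter. So for $0<m'<m$ we have $T_{m'}\subset T_m$, with different apices.

The approximation $x_*$ of \cite{FCP} is the abscissa at which the line through the two apices meets $y=y_0$. That point belongs to the base of $T_m$, whence $|x_*-x_0|\le\varepsilon$. One may also fix $m$ and let $m'\to0$. The contact points $p$ for the slopes $\pm m'$ satisfy $f(p)-y_0\le m'|J|$, so they tend to $x_0$. By Proposition~\ref{crossing}, $T_{m'}$ then shrinks to $(x_0,y_0)$, and $x_*\to x_0$.

\medskip
\noindent
\textbf{The two-line algorithm.}
Like the theorem it generalizes, Theorem~\ref{main} does not say how to recognize the appropriate lines when $f$ is unknown. In \cite{FCP} this is done heuristically, and false positives may occur. The following rule uses only the interval $[a,b]$ and the diagrams for the slopes $0$ and $m\ne0$.
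\begin{enumerate}
\item Discard the bars of $f_m$ of length at most $w=|m|(b-a)$.
\item Intersect the lines coming from the remaining bars with the horizontal critical lines.
\item Return the set $\mathcal D_m$ of those intersection points that lie over $[a,b]$.
\end{enumerate}

\begin{thm}
\label{algorithm}
If $f$ is continuous and has finitely many critical points, then $\mathcal D_m$ converges to $\mathcal C$ in the Hausdorff distance as $m\to0$.
\end{thm}

\begin{proof}
Fix $0<\varepsilon<b-a$. For each of the finitely many points of $\mathcal C$, the line found in the proof of Theorem~\ref{main} has clearance at least $c-w$, which exceeds $w$ for small $m$. By Proposition~\ref{bars} this line is retained. Hence every point of $\mathcal C$ is within $\varepsilon$ of $\mathcal D_m$.

For the converse, note that the oscillation of $f$ on $[x,x+\varepsilon]$ is a positive continuous function of $x\in[a,b-\varepsilon]$. Let $\eta>0$ be its minimum, and take $m$ so small that $3w<\eta$ and $w<\gamma$. Let $P\in\mathcal D_m$ lie on a retained line $\ell$. By Proposition~\ref{bars}, $\ell$ supports $f$ over some $J$ with clearance greater than $w$. Replace $J$ by a component of $\{x\in J: |f(x)-\ell(x)|\le2w\}$ containing a contact point. The clearance still exceeds $w$, since $|f-\ell|=2w$ at any new end. As $f-\ell$ does not change sign on $J$, the oscillation of $f$ on $J$ is now at most $3w$, so $|J|<\varepsilon$.

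By Proposition~\ref{crossing}, the horizontal line supporting $f$ over $J$ from the same side crosses $\ell$ over $J$ and has positive clearance. It is therefore critical, and it touches the graph over $J$ at a point of $\mathcal C$. Since $w<\gamma$, the line $\ell$ meets no other horizontal critical line over $[a,b]$. The crossing point is thus $P$, which is within $\varepsilon$ of~$\mathcal C$.
\end{proof}

\section{Discussion}

The simplification comes from regarding critical lines as supporting lines instead of tangents. Support is the property that sublevel sets record, and it gives at once the two inequalities that trap the crossing point near the extremum. Detection and convergence then become a single step. Degenerate extrema and corners need no separate treatment, and Theorem~\ref{algorithm} also allows repeated critical values and horizontal inflection points.

Two limitations remain. How small the slope must be depends on $f$, as it does in \cite{FCP}. Moreover, an error in the intercept of a line of slope $m$ is divided by $|m|$ when the crossing point is computed. Our statements concern exact diagrams; with noisy ones, larger slopes and additional directions may still be useful.

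\begin{thebibliography}{9}

\bibitem{Belton}
R.~L. Belton, B.~T. Fasy, R.~Mertz, S.~Micka, D.~L. Millman, D.~Salinas, A.~Schenfisch, J.~Schupbach and L.~Williams, Reconstructing embedded graphs from persistence diagrams, \emph{Comput. Geom.} 90 (2020), 101658. Numbering as in arXiv:1912.08913.

\bibitem{BCES}
R.~Biswas, S.~Cultrera di Montesano, H.~Edelsbrunner and M.~Saghafian, Geometric characterization of the persistence of 1D maps, \emph{J. Appl. Comput. Topol.} 8 (2024), 1101--1119.

\bibitem{CMT}
J.~Curry, S.~Mukherjee and K.~Turner, How many directions determine a shape and other sufficiency results for two topological transforms, \emph{Trans. Amer. Math. Soc. Ser. B} 9 (2022), 1006--1043.

\bibitem{FCP}
A.~Ferr\`a, C.~Casacuberta and O.~Pujol, Reconstruction of univariate functions from directional persistence diagrams, arXiv:2203.01894 (2022).

\bibitem{GLM}
R.~Ghrist, R.~Levanger and H.~Mai, Persistent homology and Euler integral transforms, \emph{J. Appl. Comput. Topol.} 2 (2018), 55--60.

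\bibitem{Horwitz}
A.~Horwitz, Reconstructing a function from its set of tangent lines, \emph{Amer. Math. Monthly} 96 (1989), 807--813.

\bibitem{MS}
P.~Milgrom and I.~Segal, Envelope theorems for arbitrary choice sets, \emph{Econometrica} 70 (2002), 583--601.

\bibitem{Rockafellar}
R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{TMB}
K.~Turner, S.~Mukherjee and D.~M. Boyer, Persistent homology transform for modeling shapes and surfaces, \emph{Inf. Inference} 3 (2014), 310--344.

\end{thebibliography}

\end{document}
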